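\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\me{\mathrm e}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newenvironment{prf}{\noindent\textbf{Proof.}}{\hfill$\Box$\vspace{.1in}}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}

\begin{document}

\begin{center}
{\Large Regularized calibrated estimation of propensity scores without strict overlap:
Minimax rates with model misspecification}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Propensity scores with many covariates can be fitted by minimizing a calibration loss with a Lasso penalty. Tan (2017) obtained the squared-error rate $s\log(p)/n$ for this estimator, with $n$ observations, $p$ bounded covariates and $s$ nonzero target coefficients, provided that the target propensity score is bounded away from zero and $s^2\log(p)/n$ is small. We prove an error bound for the same estimator which contains that result and requires neither strict overlap nor bounded covariates. For bounded covariates satisfying eigenvalue and small-ball conditions, and weights with only a moment of order $1+\alpha$, $0<\alpha\le1$, the bound gives the rate
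\[
\min\big\{s(L/n)^{2\alpha/(1+\alpha)},\ (sL/n)^{\alpha}\big\},\qquad L=\log\{\me(1+p)/s\}.
\]
We show that this is the minimax rate, including the logarithm, over possibly misspecified models with $s\gtrsim\log^2n$. Thus the estimator is consistent whenever $sL=o(n)$, with no trimming, even if the weights have infinite variance. We also show that under Tan's remaining conditions alone, no estimator can dispense with his restriction on $s^2\log(p)/n$. Finally, we bound the errors of the inverse probability weighted estimators and the relative errors of the fitted propensity scores.

\section{Introduction}

Inverse probability weighting (IPW) corrects for measured confounding by weighting each treated subject by the reciprocal of the propensity score (Rosenbaum \& Rubin 1983). Calibrated estimation fits this score so that the weighted treated group reproduces the covariate means of the full sample. For high-dimensional logistic models, Tan (2017) added a Lasso penalty to the corresponding loss. His main result, Proposition 6, allows model misspecification and gives the rate $s\log(p)/n$. It assumes bounded covariates, a compatibility condition, a target propensity score bounded away from zero, and a small value of $s^2\log(p)/n$.

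Later works, mainly concerned with doubly robust inference, enlarged the range of sparsity. Smucler et al.~(2019) obtained the rate $s\log(p)/n$ with $s$ nearly of order $n$, for a family of losses that includes the calibration loss. Bradic et al.~(2019) allowed $s=o(n/\log p)$ for sub-gaussian covariates and coefficients of bounded $L_1$ norm. Zhang et al.~(2021) allowed the same range for sub-gaussian covariates and target propensity scores bounded away from 0 and 1. Zhang et al.~(2023) let the propensity scores decay at a common rate, using an offset and a bound on the fitted linear predictor.

Two questions are left by these works. The first is what the estimator does when the weights are heavy-tailed. Strict overlap is very restrictive with many covariates (D'Amour et al.~2021), and without it the weights can have infinite variance (Khan \& Tamer 2010). The gradient of the loss is then not of order $\sqrt{\log(p)/n}$, and one might expect that the loss has to be truncated. The second question is whether Tan's restriction on $s^2\log(p)/n$ comes from his proof, from the estimator, or from the estimation problem itself.

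We answer both questions. First, we prove a finite-sample bound for the unmodified estimator with no overlap condition (Proposition~\ref{pro-main}). Tan's Proposition 6 is a special case. For weights with a moment of order $1+\alpha$, the bound gives the rate in the abstract, and we prove a matching minimax lower bound (Proposition~\ref{pro-lower}). In the denser of the two regimes, the optimal penalty can be polynomially smaller than the gradient of the loss at the target, so the usual analysis of the Lasso does not apply.

Second, we show that Tan's restriction belongs to the estimation problem: under his other conditions, no estimator attains his bound beyond it (Proposition~\ref{pro-barrier}). Proposition~\ref{pro-main} identifies a small-ball condition under which the restriction disappears. We also extend his control of relative errors to the larger range of sparsity, by a leave-one-out comparison (Proposition~\ref{pro-rel}).

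Section~\ref{sec:background} sets up notation and recalls Tan's result. Section~\ref{sec:theory} contains our results, and Section~\ref{sec:discussion} discusses their scope and related works. All proofs are in the Supplementary Material.

\section{Background: calibrated estimation}\label{sec:background}

Let $(Y_i,T_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,T,X)$, consisting of an outcome, a binary treatment and covariates. Write $\tilde E$ for the sample average and $\pi^*(x)=P(T=1|X=x)$. Under unconfoundedness and $0<\pi^*<1$, the mean potential outcome under treatment is $\mu^1=E\{TY/\pi^*(X)\}$.

The working model is $\pi(x;\gamma)=\{1+\me^{-\gamma^\T f(x)}\}^{-1}$, where $f=(f_0,f_1,\ldots,f_p)^\T$ and $f_0=1$. We suppress the argument $X$. A regularized calibrated estimator $\hat\gamma$ is any minimizer of
\begin{align}
\tilde E\big\{T\me^{-\gamma^\T f}+(1-T)\gamma^\T f\big\}+\lambda\|\gamma_{1:p}\|_1, \label{loss}
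\end{align}
in which the intercept is not penalized. The model may be misspecified. We assume throughout that there is a target value $\bar\gamma$ such that
\begin{align}
E\{(1-T-W)f\}=0,\qquad W=T\me^{-\bar g},\qquad \bar g=\bar\gamma^\T f, \label{target}
\end{align}
and that $\Sigma=E(Wff^\T)$ is finite. For bounded covariates, (\ref{target}) says exactly that $\bar\gamma$ minimizes the expected unpenalized loss. Put $\hat g=\hat\gamma^\T f$ and $\hat W=T\me^{-\hat g}$, and let $\hat\pi$ and $\bar\pi$ be the fitted and target propensity scores. The corresponding IPW estimators are
\[
\hat\mu=\tilde E(TY/\hat\pi)=\tilde E\{(T+\hat W)Y\},\qquad
\bar\mu=\tilde E(TY/\bar\pi)=\tilde E\{(T+W)Y\}.
\]
Equation (\ref{target}) always gives $E(W)\le1$. Higher moments of $W$ measure overlap. For a correct model, $E(W^{1+\alpha})$ is finite if and only if $E\{(\pi^*)^{-\alpha}\}$ is finite.

Define the nonnegative functions $\phi(u)=\me^{-u}-1+u$ and $\psi(u)=1-\me^{-u}-u\me^{-u}$. With $\hat h=\hat g-\bar g$, the two Bregman divergences of the calibration loss are
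\[
D(\hat g,\bar g)=\tilde E\{W\phi(\hat h)\},\qquad D(\bar g,\hat g)=\tilde E\{W\psi(\hat h)\}.
\]
The second is the generalized Kullback--Leibler divergence of the fitted weights $\hat W$ from the target weights $W$. For $b\in\mathbb R^{1+p}$, write $h_b=b^\T f$ and $\|b\|_\Sigma^2=b^\T\Sigma b=E(Wh_b^2)$. The following compatibility condition is the one used by Tan (2017).

\begin{ass}\label{ass-compat}
There are a set $S\subset\{0,\ldots,p\}$ with $0\in S$ and constants $\nu_0>0$, $\xi_0>1$ such that $\nu_0^2\|b_S\|_1^2\le|S|\,\|b\|_\Sigma^2$ whenever $\|b_{S^c}\|_1\le\xi_0\|b_S\|_1$.
\end{ass}

Tan's Proposition 6 takes $\lambda$ to be a large multiple of $\sqrt{\log\{(1+p)/\epsilon\}/n}$ and assumes that (i) $\bar g\ge B_0$, (ii) Assumption~\ref{ass-compat} holds, (iii) $\max_j|f_j|\le C_0$, and (iv) $|S|\lambda$ is sufficiently small. It concludes that, with probability at least $1-4\epsilon$,
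\begin{align}
D(\bar g,\hat g)+D(\hat g,\bar g)+\lambda\|\hat\gamma-\bar\gamma\|_1
\le O(1)\big(\lambda\|\bar\gamma_{S^c}\|_1+|S|\lambda^2\big). \label{tan}
\end{align}

\section{Theory and methods}\label{sec:theory}

\subsection{Overview}

A treated subject contributes $-Wh_b$ to the derivative of the loss at $\bar\gamma$ in direction $b$. With heavy-tailed weights, a few such subjects dominate the gradient, and a penalty large enough to cover them causes too much shrinkage. However, the loss of a treated subject is positive. Moving from $\bar\gamma$ to $\bar\gamma+b$ reduces it by
\begin{align}
W(1-\me^{-h_b})\le W\min(|h_b|,1), \label{saturate}
\end{align}
however large $b$ is. Our analysis rests on this saturation. For a level $M\in(0,\infty]$, we write
\[
W=W_M+R,\qquad W_M=\min(W,M),
\]
apply empirical process bounds to $W_M$ only, and handle the excess $R$ through (\ref{saturate}). The level $M$ does not enter the estimator, and so can be optimized in the resulting bound.

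\subsection{High-dimensional analysis}

Given Assumption~\ref{ass-compat}, define
\[
k=(1+\xi_0)^2|S|/\nu_0^2,\qquad \|b\|_*=\max\big(\|b\|_1,\sqrt k\,\|b\|_\Sigma\big).
\]
In place of boundedness of the covariates, we use the following condition.

\begin{ass}\label{ass-ball}
There are $\kappa\in(0,1]$ and $\tau>0$ such that
\[
E\big\{W\min(h_b^2,\tau^2\|b\|_\Sigma^2)\big\}\ge\kappa\|b\|_\Sigma^2
\quad\mbox{whenever } \|b\|_1\le\sqrt k\,\|b\|_\Sigma.
\]
\end{ass}

Tan's condition (iii) implies Assumption~\ref{ass-ball} with $\kappa=1$ and $\tau=C_0\sqrt k$. Often $\tau$ is much smaller. For example, if $E(W|h_b|^{2+\delta})\le C\|b\|_\Sigma^{2+\delta}$ for some $\delta>0$ and all $b$, then Markov's inequality gives $\kappa=1/2$ and $\tau=(2C)^{1/\delta}$. With constant $(\kappa,\tau)$, Assumption~\ref{ass-ball} is a weighted form of the small-ball condition (Mendelson 2015).

We next define the noise level. Fix $\epsilon\in(0,1)$ and $M\in(0,\infty]$, and put $U=1-T+W_M$ and $F=\max_j|f_j|$. Let $\sigma$ be any finite number such that
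\begin{align}
\max_jE(U^2f_j^2)\le\sigma^2,\qquad
P\Big\{\max_j\tilde E(U^2f_j^2)>\sigma^2\Big\}\le\epsilon. \label{sigma}
\end{align}
Let $d\in[1,1+p]$ be any number such that $d\|b\|_2^2\le\|b\|_*^2$ for all $b$. The choice $d=1$ is always valid, and $d$ can be of order $|S|$ if the eigenvalues of $\Sigma$ are bounded away from zero. Set $\lambda_0=\lambda_1+\lambda_2$, where
\begin{align}
\lambda_1=25\,\sigma\sqrt{\frac{\log\{\me(1+p)/(d\epsilon)\}}{n}},\qquad
\lambda_2=\min\left\{\frac{E(RF)}{\epsilon},\ \sqrt{\frac{E(R)}{k\epsilon}}\right\}. \label{lambda}
\end{align}
Finally, let $D_M(\hat g,\bar g)=\tilde E\{W_M\phi(\hat h)\}$, which equals $D(\hat g,\bar g)$ when $M=\infty$. Our main result is as follows.

\begin{pro}\label{pro-main}
Suppose that Assumptions~\ref{ass-compat} and \ref{ass-ball} hold. Put $\theta=(\xi_0-1)/(\xi_0+1)$ and $C_1=\max(4/\theta,6/\kappa)$, and let
\begin{align}
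\frac{4\lambda_0}{\theta}\le\lambda\le\frac{\kappa}{6\tau\sqrt k}. \label{range}
\end{align}
Then on an event $\Omega$ of probability at least $1-18\epsilon$, the function (\ref{loss}) has a minimizer, and every minimizer satisfies
\begin{align}
D(\bar g,\hat g)+D_M(\hat g,\bar g)\le2C_1\Delta,\qquad
\lambda\|\hat\gamma-\bar\gamma\|_*\le C_1\Delta, \label{main}
\end{align}
where $\Delta=\lambda\|\bar\gamma_{S^c}\|_1+k\lambda^2$.
\end{pro}

Under Tan's conditions (i)--(iii), take $M=\infty$, $d=1$, $\sigma=C_0\max(1,\me^{-B_0})$, $\kappa=1$ and $\tau=C_0\sqrt k$. Then $\lambda_2=0$, the upper limit in (\ref{range}) is his condition (iv), and (\ref{main}) gives (\ref{tan}), up to the values of the constants. If instead $\tau$ is a constant, then the upper limit asks only that the error rate $|S|\lambda^2$ itself be small.

For an example with unbounded covariates, let $f_1,\ldots,f_p$ be independent standard normal variables, and let the model be correct with $\|\bar\gamma\|_2$ bounded. This is the correctly specified design of Tan's simulation study, and it violates both (i) and (iii). Here $E(W|X)=1-\pi^*$, the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$, and $(\kappa,\tau)$ are constants. Moreover, $\tilde E(U^2f_j^2)\le\{\tilde E(U^4)\tilde E(f_j^4)\}^{1/2}$, so that (\ref{sigma}) holds with $M=\infty$ and constant $\sigma$ if $\epsilon$ is fixed and $\log p\le\sqrt n$. For an $s$-sparse target, Proposition~\ref{pro-main} gives the rate $s\log\{\me(1+p)/s\}/n$ whenever this quantity is small.

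\subsection{Minimax rates}

For $K\ge1$, let $\mathcal P(s,K)$ be the class of distributions of $(T,X)$ such that $\max_j|f_j|\le K$, the target $\bar\gamma$ is supported on a set $S\ni0$ of size $s$, and
\begin{align}
\|b\|_2^2\le K\|b\|_\Sigma^2\le K^2E\big\{W\min(h_b^2,\|b\|_\Sigma^2)\big\}
\quad\mbox{for all } b. \label{class}
\end{align}
These are an eigenvalue condition and a small-ball condition. For $0<\alpha\le1$, let $\mathcal P_\alpha(s,K)$ be the subclass on which $E(W^{1+\alpha})\le K$. With $L=\log\{\me(1+p)/s\}$ and $q_M=E(W-W_M)$, define
\begin{align*}
r(P)&=\inf_{M>0}\left[\frac{sL}{n}\big\{1+E(W_M^2)\big\}+\min(sq_M^2,q_M)\right],\\
r_\alpha&=\min\left\{s\Big(\frac Ln\Big)^{2\alpha/(1+\alpha)},\ \Big(\frac{sL}{n}\Big)^\alpha\right\}.
\end{align*}
Also put $\lambda_{\max}=1/(24K^{3/2}\sqrt s)$ and $\|b\|_\sharp^2=\|b\|_2^2+\|b\|_1^2/s$.

\begin{cor}\label{cor-rate}
There is a constant $C_K$, depending only on $K$, such that the following hold.

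(i) Let $P\in\mathcal P(s,K)$ and $0<\lambda\le\lambda_{\max}$. With probability at least $1-C_K\{r(P)/(s\lambda^2)\}^{1/2}$, a minimizer of (\ref{loss}) exists and every minimizer satisfies
\[
D(\bar g,\hat g)+\|\hat\gamma-\bar\gamma\|_\sharp^2\le C_Ks\lambda^2.
\]

(ii) With $t=sL/n$, we have $r(P)\le t+2E\{\min(W,tW^2)\}$. If $P\in\mathcal P_\alpha(s,K)$ and $sL\le n$, then $r(P)\le C_Kr_\alpha$.
\end{cor}

Therefore, when $r_\alpha$ is small, taking $\lambda$ to be a large multiple of $\sqrt{r_\alpha/s}$ gives the rate $r_\alpha$ uniformly over $\mathcal P_\alpha(s,K)$. For $\alpha=1$ this is $sL/n$. For consistency, no moment beyond the first is needed: $r(P)\to0$ if $sL=o(n)$ and the weights $W$ are uniformly integrable.

For $\alpha<1$, the rate has an elbow at $s=(n/L)^{\alpha/(1+\alpha)}$. The first term of $r_\alpha$ alone would give consistency only for $s=o\{(n/L)^{2\alpha/(1+\alpha)}\}$. The second term extends this range to $s=o(n/L)$ for every $\alpha>0$. To see why it requires (\ref{saturate}), let $p$ be polynomial in $n$ and $s=n^a$ with $\alpha/(1+\alpha)<a<1$. Then $\sqrt{r_\alpha/s}$ is polynomially smaller than $n^{-\alpha/(1+\alpha)}$. But the moment condition allows a subject with weight of order $n^{1/(1+\alpha)}$ to appear in the sample, and this subject alone moves the gradient by order $n^{-\alpha/(1+\alpha)}$.

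The next result shows that neither regime can be improved, by truncation or by any other method. In both lower bounds below, $f(x)=(1,x^\T)^\T$.

\begin{pro}\label{pro-lower}
There are absolute constants $K_0$ and $C_2$, and for each $\alpha\in(0,1]$ a constant $c_\alpha>0$, with the following property. Let $K\ge K_0$, $C_2\log^2(\me n)\le s\le p$ and $sL\le n$. For every estimator $\check\gamma$, there is a distribution in $\mathcal P_\alpha(s,K)$, with $0<\pi^*<1$, under which
\[
P\Big\{\min\big(\|\check\gamma-\bar\gamma\|_2^2,\ \|\check\gamma-\bar\gamma\|_1^2/s\big)\ge c_\alpha r_\alpha\Big\}\ge\frac12.
\]
\end{pro}

For $\alpha<1$, some lower limit on $s$ is needed. On $\mathcal P_\alpha(s,K)$ we have $\|\bar\gamma\|_2^2\le KE(W\log^2W)=O(1)$, and hence $W\le\exp\{O(\sqrt s)\}$. The weights can thus be polynomially large in $n$ only if $s\gtrsim\log^2n$.

The small-ball condition is the only condition in $\mathcal P(s,K)$ with no counterpart among Tan's (i)--(iii). It cannot simply be dropped, even with bounded weights.

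\begin{pro}\label{pro-barrier}
There are absolute constants $c>0$ and $C_3$ with the following property. Let $s\ge C_3$, $p\ge9s$ and $s^2L\ge C_3n$. For every estimator $\check\gamma$, there is a distribution with $0<\pi^*<1$, $\bar g\ge-1$, $\max_j|f_j|\le2$, $\Sigma\succeq cI$ and at most $s$ nonzero target coefficients, under which
\[
P\Big\{\|\check\gamma-\bar\gamma\|_1\ge c\min\big(s^2L/n,\sqrt s\big)\Big\}\ge\frac12.
\]
\end{pro}

These distributions satisfy Tan's (i)--(iii) with absolute constants. If $p\ge s^2$ and $\sqrt{n/\log p}\ll s\ll n/\log p$, then the lower bound is of larger order than the $L_1$ error $s\sqrt{\log(p)/n}$ in (\ref{tan}). Hence his condition (iv) is necessary for every estimator. Together, Propositions~\ref{pro-lower} and \ref{pro-barrier} show that the sample size required by (\ref{range}) has the right order both for constant $\tau$ and for $\tau$ of order $\sqrt s$.

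The penalty can be selected without knowing the degree of overlap, by the method of Lepski (1991). Let $\hat\gamma_\lambda$ be a minimizer of (\ref{loss}), and consider the grid $\{2^{-j}\lambda_{\max}:j=0,\ldots,n\}$. Let $\hat\lambda$ be the smallest grid value $\lambda$ such that, for all grid values $\lambda'\ge\lambda$, the minimizer $\hat\gamma_{\lambda'}$ exists and
\[
\|\hat\gamma_\lambda-\hat\gamma_{\lambda'}\|_\sharp\le2\sqrt{C_Ks}\,\lambda'.
\]
If there is no such value, the estimate is set to zero. This rule uses only $(s,K)$.

\begin{cor}\label{cor-adapt}
Let $P\in\mathcal P(s,K)$, and let $A\ge1$ satisfy $A\sqrt{r(P)/s}\le\lambda_{\max}$. Then $\|\hat\gamma_{\hat\lambda}-\bar\gamma\|_\sharp^2\le36C_KA^2r(P)$ with probability at least $1-2C_K/A$.
\end{cor}

\subsection{Inverse probability weighting}

The divergence $D(\bar g,\hat g)$ appears in (\ref{main}) without truncation, and it is the one needed for IPW estimation.

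\begin{cor}\label{cor-ipw}
On the event $\Omega$ of Proposition~\ref{pro-main}, we have for every outcome $Y$,
\[
|\hat\mu-\bar\mu|^2\le4C_1\Delta\,\tilde E\{(W+\hat W)Y^2\}.
\]
\end{cor}

The stationarity condition for the intercept gives $\tilde E(\hat W)\le1$, and $E(W)\le1$. For bounded outcomes, the last factor is therefore $O_p(1)$ with no overlap condition, and the rates of Corollary~\ref{cor-rate} carry over to $|\hat\mu-\bar\mu|^2$. Under the conditions of Corollary 3 in Tan (2017), we have $\|\hat\gamma-\bar\gamma\|_1=O(1)$ and hence $\hat W\le O(1)W$, which recovers that result.

Tan's argument also bounds the mean squared relative error of $\hat\pi$. It uses a uniform bound on $\hat h$, which is no longer supplied by the $L_1$ error when $|S|\lambda\to\infty$. We use instead that the fitted weight of a subject never exceeds the weight predicted for that subject from the other observations. Let
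\[
\chi^2=\tilde E\big\{W(\me^{-\hat h}-1)^2\big\}.
\]
Direct calculation and the Cauchy--Schwarz inequality give
\[
\tilde E\left\{\frac T{\bar\pi}\Big(\frac{\bar\pi}{\hat\pi}-1\Big)^2\right\}\le\chi^2,\qquad
|\hat\mu-\bar\mu|^2\le\chi^2\,\tilde E(WY^2).
\]

\begin{pro}\label{pro-rel}
In the setting of Proposition~\ref{pro-main}, suppose that $E(W|h_b|^m)\le m!\,\tau_1^{m-2}$ for all integers $m\ge3$ and all $b$ with $\|b\|_*\le\sqrt k$. Let $t_0=C_1\Delta/(\lambda\sqrt k)$. If $4\tau_1t_0\le1$, then $E(1_\Omega\,\chi^2)\le9t_0^2$.
\end{pro}

When $\bar\gamma$ is supported on $S$, we have $t_0^2=C_1^2k\lambda^2$. The moment condition holds with $\tau_1=C_0\sqrt k$ for bounded covariates, and with constant $\tau_1$ in the Gaussian example. In that example, the mean squared relative error is thus of order $sL/n$ throughout the range $sL=o(n)$.

\section{Additional discussion}\label{sec:discussion}

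\noindent{\bf Estimation of ATE and ATT.}
Replacing $T$ by $1-T$ and $\gamma$ by $-\gamma$ gives the same results for the untreated. They then apply to IPW estimation of the average treatment effect (ATE) and the effect on the treated (ATT), and to entropy balancing with box constraints, through the correspondences in Tan (2017, Section 6).

\vspace{.1in}
\noindent{\bf Scope of the optimality results.}
The lower bounds concern the target $\bar\gamma$ and are built from misspecified models. They do not exclude faster rates for likelihood methods when the logistic model is known to be correct. We do not claim that $\hat\mu$ is an optimal estimator of $\mu^1$. Root-$n$ inference requires a bias correction, as developed under strict overlap by Tan (2020), Ning et al.~(2020) and Liu et al.~(2023). With heavy-tailed weights, our bounds depend polynomially on $1/\epsilon$. Adaptation to sparsity and overlap at the same time remains open.

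\vspace{.1in}
\noindent{\bf Related works on heavy tails.}
The first term of $r_\alpha$ has the same form as the rate of Sun et al.~(2020) for sparse linear regression with errors having $1+\alpha$ moments. They use a Huber loss with a tuned threshold. Lower bounds that hide a mean shift in a rare component are familiar from heavy-tailed mean estimation (Devroye et al.~2016). Here the heavy-tailed variable is itself determined by the parameter, and this limits the shift and produces the second term of $r_\alpha$. Calibration is also a form of density ratio estimation. Nagumo \& Fujisawa (2025) studied robust sparse estimation of unbounded density ratios, and Xu et al.~(2025) studied the nonparametric problem. To our knowledge, neither the rate $r_\alpha$ nor its attainment by (\ref{loss}) has been established before.

\vspace{.1in}
\noindent{\bf Related works on Lasso analysis.}
Our basic inequality starts from that of Huang \& Zhang (2012) and Tan (2017). The combination of contraction and convex localization follows van de Geer (2008). Lower bounds on curvature through truncated quadratics appear in Negahban et al.~(2012), and small-ball arguments in Mendelson (2015). The improvement of $\log p$ to $\log(\me p/s)$ adapts an idea of Bellec et al.~(2018). The comparison of in-sample and leave-one-out losses is classical for empirical risk minimization (e.g., Kearns \& Ron 1999).

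\vspace{.25in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.08in}
\item Bellec, P.C., Lecu\'e, G., and Tsybakov, A.B. (2018) ``Slope meets Lasso: Improved oracle bounds and optimality,'' {\em Annals of Statistics}, 46, 3603--3642.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013) {\em Concentration Inequalities}, Oxford: Oxford University Press.
\item Bradic, J., Wager, S., and Zhu, Y. (2019) ``Sparsity double robust inference of average treatment effects,'' arXiv:1905.00744.
\item D'Amour, A., Ding, P., Feller, A., Lei, L., and Sekhon, J. (2021) ``Overlap in observational studies with high-dimensional covariates,'' {\em Journal of Econometrics}, 221, 644--654.
\item Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R.I. (2016) ``Sub-Gaussian mean estimators,'' {\em Annals of Statistics}, 44, 2695--2725.
\item Huang, J. and Zhang, C.-H. (2012) ``Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications,'' {\em Journal of Machine Learning Research}, 13, 1839--1864.
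\item Kearns, M. and Ron, D. (1999) ``Algorithmic stability and sanity-check bounds for leave-one-out cross-validation,'' {\em Neural Computation}, 11, 1427--1453.
\item Khan, S. and Tamer, E. (2010) ``Irregular identification, support conditions, and inverse weight estimation,'' {\em Econometrica}, 78, 2021--2042.
\item Ledoux, M. and Talagrand, M. (1991) {\em Probability in Banach Spaces}, Berlin: Springer.
\item Lepski, O.V. (1991) ``On a problem of adaptive estimation in Gaussian white noise,'' {\em Theory of Probability and Its Applications}, 35, 454--466.
\item Liu, L., Wang, X., and Wang, Y. (2023) ``Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity,'' arXiv:2305.04174.
\item Mendelson, S. (2015) ``Learning without concentration,'' {\em Journal of the ACM}, 62, Article 21.
\item Nagumo, R. and Fujisawa, H. (2025) ``Robust and sparse estimation of unbounded density ratio under heavy contamination,'' arXiv:2512.09266.
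\item Negahban, S.N., Ravikumar, P., Wainwright, M.J., and Yu, B. (2012) ``A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers,'' {\em Statistical Science}, 27, 538--557.
\item Ning, Y., Peng, S., and Imai, K. (2020) ``Robust estimation of causal effects via a high-dimensional covariate balancing propensity score,'' {\em Biometrika}, 107, 533--554.
\item Rosenbaum, P.R. and Rubin, D.B. (1983) ``The central role of the propensity score in observational studies for causal effects,'' {\em Biometrika}, 70, 41--55.
\item Smucler, E., Rotnitzky, A., and Robins, J.M. (2019) ``A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts,'' arXiv:1904.03737.
\item Sun, Q., Zhou, W.-X., and Fan, J. (2020) ``Adaptive Huber regression,'' {\em Journal of the American Statistical Association}, 115, 254--265.
\item Tan, Z. (2017) ``Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data,'' arXiv:1710.08074. Published in {\em Biometrika}, 2020, 107, 137--158. Results are numbered as in the arXiv version.
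\item Tan, Z. (2020) ``Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data,'' {\em Annals of Statistics}, 48, 811--837.
\item Tsybakov, A.B. (2009) {\em Introduction to Nonparametric Estimation}, New York: Springer.
\item van de Geer, S. (2008) ``High-dimensional generalized linear models and the Lasso,'' {\em Annals of Statistics}, 36, 614--645.
\item van der Vaart, A.W. and Wellner, J.A. (1996) {\em Weak Convergence and Empirical Processes}, New York: Springer.
\item Xu, S., Yu, Z., and Huang, J. (2025) ``Estimating unbounded density ratios: Applications in error control under covariate shift,'' arXiv:2504.01031.
\item Zhang, Y., Chakrabortty, A., and Bradic, J. (2023) ``The decaying missing-at-random framework: Model doubly robust causal inference with partially labeled data,'' arXiv:2305.12789.
\item Zhang, Y., Ji, W., and Bradic, J. (2021) ``Dynamic treatment effects: High-dimensional inference under model misspecification,'' arXiv:2111.06818.
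\end{description}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Technical details}

\subsection{Proof of Proposition~\ref{pro-main}}

For later use in Proposition~\ref{pro-rel}, we treat the full-sample fit and all leave-one-out fits together. Let $\tilde E'$ denote either $\tilde E$, or $\tilde E$ with any one summand deleted and the divisor still equal to $n$. Put $\rho=6k\lambda/\kappa$. Let $H$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and $|u|-1/2$ otherwise. It is convex and 1-Lipschitz, and
\begin{align}
\phi(u)+\psi(u)=u(1-\me^{-u})\ge H(u)\ge\tfrac12\min(u^2,1). \label{huber}
\end{align}
Indeed, $u(1-\me^{-u})$ is at least $u^2$ for $u\le0$, at least $u^2/2$ for $0\le u\le1$, and at least $u-1/\me$ for $u\ge1$.

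\begin{lem}\label{lem-process}
Let $A$ be a function of $(T,X)$ with $|A|\le U$, and let $G$ be 1-Lipschitz with $G(0)=0$. Put $v=\sigma/\sqrt n$ and $\ell=\log\{\me(1+p)/(d\epsilon)\}$. With probability at least $1-8\epsilon$,
\[
\sup_{\|b\|_*\le1}\big|(\tilde E-E)\{AG(h_b)\}\big|\le24v\sqrt\ell.
\]
\end{lem}

\begin{prf}
If $\|b\|_*\le1$, then $\|b\|_1\le1$, and Minkowski's inequality gives $E\{A^2G^2(h_b)\}\le E(U^2h_b^2)\le\sigma^2$. By Lemma~\ref{lem-tools}(i), it suffices to show that $P(Z>6v\sqrt\ell)\le2\epsilon$, where
\[
Z=\sup_{\|b\|_*\le1}\Big|\frac1n\sum_i\varepsilon_iA_iG\{h_b(X_i)\}\Big|
\]
and the $\varepsilon_i$ are independent random signs. Condition on a sample with $\max_j\tilde E(U^2f_j^2)\le\sigma^2$. By (\ref{sigma}), the other samples have probability at most $\epsilon$.

Let $\zeta_j=n^{-1}\sum_i\varepsilon_iU_if_j(X_i)$. Since $U_i>0$ and $t\mapsto A_iG(t/U_i)$ is 1-Lipschitz, Lemma~\ref{lem-tools}(ii) gives $E_\varepsilon Z\le2E_\varepsilon\sup_{\|b\|_*\le1}|b^\T\zeta|$. For $u\ge0$ and $\|b\|_*\le1$, the bounds $\|b\|_1\le1$ and $\|b\|_2\le d^{-1/2}$ imply
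\[
|b^\T\zeta|\le u+d^{-1/2}\Big\{\sum_j(|\zeta_j|-u)_+^2\Big\}^{1/2}.
\]
Hoeffding's inequality gives $P_\varepsilon(|\zeta_j|>t)\le2\me^{-t^2/(2v^2)}$, and integration gives $E_\varepsilon(|\zeta_j|-u)_+^2\le4v^2\me^{-u^2/(2v^2)}$. Taking $u=v\sqrt{2\log\{(1+p)/d\}}$, we obtain
\[
E_\varepsilon Z\le4v+v\sqrt{8\log\{(1+p)/d\}}.
\]
As a function of the signs, $Z$ is convex and $v$-Lipschitz. By Lemma~\ref{lem-tools}(iii), with conditional probability at least $1-\epsilon$,
\[
Z\le E_\varepsilon Z+v\sqrt{8\log(1/\epsilon)}\le v\sqrt{32\,\ell}\le6v\sqrt\ell,
\]
where the second step is the Cauchy--Schwarz inequality.
\end{prf}

\begin{lem}\label{lem-event}
For all $b$,
\begin{align}
E(R|h_b|)\le\lambda_2\|b\|_*. \label{e0}
\end{align}
Moreover, there is an event $\Omega$ of probability at least $1-18\epsilon$ on which, for every choice of $\tilde E'$,
\begin{align}
\big|(\tilde E'-E)\{(1-T-W_M)h_b\}\big|&\le\lambda_1\|b\|_* &&\mbox{for all } b, \label{e1}\\
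\big|(\tilde E'-E)\{W_MH(h_b)\}\big|&\le\lambda_1\rho &&\mbox{for } \|b\|_*\le\rho, \label{e2}\\
\tilde E'\{R\min(|h_b|,1)\}&\le\lambda_2\|b\|_*+k\lambda_2^2 &&\mbox{for all } b. \label{e3}
\end{align}
\end{lem}

\begin{prf}
We have $E(R|h_b|)\le E(RF)\|b\|_1$. Since $R\le W$, we also have $E(R|h_b|)\le\{E(R)\}^{1/2}\|b\|_\Sigma$. These two bounds give (\ref{e0}).

Apply Lemma~\ref{lem-process} with $A=1-T-W_M$ and $G(u)=u$, and again with $A=W_M$ and $G(u)=H(\rho u)/\rho$. Outside a further event of probability $\epsilon$, (\ref{sigma}) gives $\max_iU_iF_i/n\le v$. Deleting one summand then changes either supremum by at most $v$. Because $24v\sqrt\ell+v\le\lambda_1$, both (\ref{e1}) and (\ref{e2}) hold with probability at least $1-17\epsilon$.

If $\lambda_2$ equals the first term of the minimum in (\ref{lambda}), Markov's inequality gives $\tilde E(RF)\le\lambda_2$ with probability at least $1-\epsilon$. Otherwise it gives $\tilde E(R)\le k\lambda_2^2$ with that probability. Either bound implies (\ref{e3}).
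\end{prf}

\begin{lem}\label{lem-determ}
Suppose that the conditions of Proposition~\ref{pro-main} hold and $\Omega$ occurs. Let $\bar\gamma+b$ minimize (\ref{loss}), with $\tilde E'$ in place of $\tilde E$, over a convex set containing $\bar\gamma$. Then
\[
\lambda\|b\|_*\le C_1\Delta,\qquad
\mathcal D:=\tilde E'\{W\psi(h_b)+W_M\phi(h_b)\}\le2C_1\Delta.
\]
\end{lem}

\begin{prf}
Write $h=h_b$. Optimality along the segment from $\bar\gamma+b$ to $\bar\gamma$, together with convexity of the penalty, gives
\[
\tilde E'\{(1-T-W\me^{-h})h\}+\lambda\big\{\|(\bar\gamma+b)_{1:p}\|_1-\|\bar\gamma_{1:p}\|_1\big\}\le0.
\]
Since $0\in S$, the difference of norms is at least $\|b\|_1-2\|b_S\|_1-2\|\bar\gamma_{S^c}\|_1$. By the definitions of $\phi$ and $\psi$, the first term equals
\[
\mathcal D+\tilde E'\{(1-T-W_M)h\}-\tilde E'\{R(1-\me^{-h})\}.
\]
By (\ref{target}), $E\{(1-T-W_M)h\}=E(Rh)$, so the middle term is bounded by (\ref{e0}) and (\ref{e1}). The last term is bounded by (\ref{e3}), because $1-\me^{-h}\le\min(|h|,1)$. By (\ref{range}), we have $\lambda_1+2\lambda_2\le\theta\lambda/2$ and $\lambda_2\le\lambda$. Therefore
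\begin{align}
\mathcal D+\lambda(\|b\|_1-2\|b_S\|_1)\le\frac\theta2\lambda\|b\|_*+2\Delta, \label{basic}
\end{align}
and in particular
\begin{align}
\mathcal D\le\tfrac32\lambda\|b\|_*+2\Delta. \label{basic2}
\end{align}
We consider three cases.

{\em Case 1: $\|b\|_1>\sqrt k\|b\|_\Sigma$.} Then $\|b\|_*=\|b\|_1$. If $\|b_{S^c}\|_1\le\xi_0\|b_S\|_1$ held, Assumption~\ref{ass-compat} would give $\|b\|_1\le(1+\xi_0)\|b_S\|_1\le\sqrt k\|b\|_\Sigma$, a contradiction. Hence $\|b_S\|_1<\|b\|_1/(1+\xi_0)$, and so $\|b\|_1-2\|b_S\|_1\ge\theta\|b\|_*$. Now (\ref{basic}) gives $\lambda\|b\|_*\le4\Delta/\theta$.

{\em Case 2: $\|b\|_*\le\rho$.} Then $\lambda\|b\|_*\le6k\lambda^2/\kappa\le6\Delta/\kappa$.

{\em Case 3: $\|b\|_*=\sqrt k\|b\|_\Sigma>\rho$.} Let $b'=\rho b/\|b\|_*$ and $t=\|b'\|_\Sigma=\rho/\sqrt k$. Assumption~\ref{ass-ball} applies to $b'$, and $\tau t\le1$ by (\ref{range}). Thus $\min(h_{b'}^2,\tau^2t^2)$ is at most both $2H(h_{b'})$ and $|h_{b'}|$. Using (\ref{e0}),
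\[
2E\{W_MH(h_{b'})\}\ge E\{W\min(h_{b'}^2,\tau^2t^2)\}-E(R|h_{b'}|)
\ge\kappa t^2-\lambda_2\rho=(6\lambda-\lambda_2)\rho.
\]
By (\ref{e2}), $\tilde E'\{W_MH(h_{b'})\}\ge(3\lambda-\lambda_0)\rho\ge5\lambda\rho/2$. Convexity gives $H(cu)\ge cH(u)$ for $c\ge1$. Together with (\ref{huber}), this yields
\[
\mathcal D\ge\tilde E'\{W_MH(h)\}\ge\tfrac52\lambda\|b\|_*.
\]
Comparison with (\ref{basic2}) gives $\lambda\|b\|_*\le2\Delta$.

In every case $\lambda\|b\|_*\le C_1\Delta$. Since $C_1\ge4$, (\ref{basic2}) then gives $\mathcal D\le2C_1\Delta$.
\end{prf}

To finish the proof of Proposition~\ref{pro-main}, minimize over the compact set $\{\gamma:\|\gamma-\bar\gamma\|_*\le2C_1\Delta/\lambda\}$. By Lemma~\ref{lem-determ}, a minimizer lies in its interior, and by convexity it is a global minimizer. Lemma~\ref{lem-determ} on $\mathbb R^{1+p}$ gives (\ref{main}) for every global minimizer. The same conclusions hold on $\Omega$ for each leave-one-out fit. \hfill$\Box$

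\subsection{Proofs of Corollaries~\ref{cor-rate}--\ref{cor-ipw} and Proposition~\ref{pro-rel}}

\noindent\textbf{Proof of Corollary~\ref{cor-rate}.}
(i) By (\ref{class}), we may take $\xi_0=3$, $\nu_0^2=\kappa=1/K$, $\tau=1$, $k=16Ks$ and $d=s$. Then (\ref{range}) reads $8\lambda_0\le\lambda\le\lambda_{\max}$. Choose $M$ attaining the infimum in $r(P)$ within a factor 2. By Markov's inequality, (\ref{sigma}) holds with $\sigma^2=K^2\{1+E(W_M^2)\}/\epsilon$. Since $L+\log(1/\epsilon)\le L/\epsilon$,
\[
\lambda_1^2\le\frac{625K^2}{\epsilon^2}\{1+E(W_M^2)\}\frac Ln,\qquad
\lambda_2^2\le\frac{K^2}{\epsilon^2}\,\frac{\min(sq_M^2,q_M)}{s}.
\]
Hence $\lambda_0\le50K\epsilon^{-1}\sqrt{r(P)/s}$. Take $\epsilon=400K\sqrt{r(P)/s}/\lambda$. If $\epsilon\ge1$, the claim is vacuous for large $C_K$. Otherwise Proposition~\ref{pro-main} applies with $\Delta=16Ks\lambda^2$, and the claim follows from $\|b\|_\sharp^2\le2\|b\|_*^2/s$.

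(ii) For $M=1/t$, both $tW_M^2$ and $W-W_M$ are at most $\min(W,tW^2)$, which gives the first bound. For the second, take
\begin{align}
M=\min\big\{(n/L)^{1/(1+\alpha)},\ n/(sL)\big\}\ge1,
\quad\mbox{so that}\quad r_\alpha=sLM^{1-\alpha}/n. \label{M}
\end{align}
Then $E(W_M^2)\le KM^{1-\alpha}$ and $q_M\le KM^{-\alpha}$. Finally, $sM^{-2\alpha}=r_\alpha$ if $M$ equals the first term of the minimum, and $M^{-\alpha}=r_\alpha$ if it equals the second. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Corollary~\ref{cor-adapt}.}
Let $\lambda^\circ$ be the smallest grid value that is at least $A\sqrt{r(P)/s}$. Since $r(P)/s\ge1/n$, the grid extends below this level, and $\lambda^\circ\le2A\sqrt{r(P)/s}$. Corollary~\ref{cor-rate}(i) holds simultaneously at all grid values $\lambda'\ge\lambda^\circ$, except with probability $\sum_{j\ge0}C_K/(2^jA)=2C_K/A$. On that event, $\lambda^\circ$ satisfies the selection criterion by the triangle inequality. Hence $\hat\lambda\le\lambda^\circ$, and
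\[
\|\hat\gamma_{\hat\lambda}-\bar\gamma\|_\sharp
\le\|\hat\gamma_{\hat\lambda}-\hat\gamma_{\lambda^\circ}\|_\sharp+\|\hat\gamma_{\lambda^\circ}-\bar\gamma\|_\sharp
\le3\sqrt{C_Ks}\,\lambda^\circ.
\]
Squaring gives the result. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Corollary~\ref{cor-ipw}.}
With $x=\me^{-u}$, we have $\psi(u)=x\log x-x+1$. Taylor expansion at $x=1$ gives
\begin{align}
(\me^{-u}-1)^2\le2\max(1,\me^{-u})\,\psi(u). \label{pinsker}
\end{align}
Thus $(\hat W-W)^2\le2(W+\hat W)W\psi(\hat h)$. By the Cauchy--Schwarz inequality, $|\tilde E\{(\hat W-W)Y\}|^2\le2D(\bar g,\hat g)\,\tilde E\{(W+\hat W)Y^2\}$, and (\ref{main}) completes the proof. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro-rel}.}
Let $\bar\gamma+b^{(i)}$ be the minimizer of least Euclidean norm when summand $i$ is deleted from (\ref{loss}), with $b^{(i)}=0$ if no minimizer exists. Then $b^{(i)}$ is independent of observation $i$. On $\Omega$, all these minimizers exist and $\|b^{(i)}\|_*\le\sqrt k\,t_0$, by Lemma~\ref{lem-determ}. Put $u_i=h_{b^{(i)}}(X_i)$.

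Suppose that $\Omega$ occurs and $T_i=1$. The full objective is no larger at $\hat\gamma$ than at $\bar\gamma+b^{(i)}$, and the reverse holds for the leave-one-out objective. Subtracting gives $W_i\me^{-\hat h(X_i)}\le W_i\me^{-u_i}$. If $\hat h(X_i)<0$, it follows that $(\me^{-\hat h(X_i)}-1)^2\le(\me^{|u_i|}-1)^2$. By (\ref{pinsker}), the subjects with $\hat h(X_i)\ge0$ contribute at most $2D(\bar g,\hat g)\le4C_1\Delta\le t_0^2$ to $\chi^2$. Therefore
\[
1_\Omega\,\chi^2\le t_0^2+\frac1n\sum_iW_i(\me^{|u_i|}-1)^2\,1\{\|b^{(i)}\|_*\le\sqrt k\,t_0\}.
\]
The moment condition holds automatically for $m=2$. So for fixed $b$ with $\|b\|_*\le\sqrt k\,t_0$,
\[
E\{W(\me^{|h_b|}-1)^2\}=\sum_{m\ge2}\frac{2^m-2}{m!}E(W|h_b|^m)
\le\frac{4t_0^2}{1-2\tau_1t_0}\le8t_0^2.
\]
Conditioning on $b^{(i)}$ in the $i$th summand gives the result. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pro-lower}}

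We construct distributions that differ only within a rare group of treated subjects, whose weights are of order $M$.

\vspace{.05in}
\noindent{\em Step 1: parameters.}
Take $M$ from (\ref{M}). Let $m=1+\lfloor16\log^2M\rfloor$, $a=(\log M)/m$ and $s'=\lfloor s/4\rfloor$. Then $ma^2\le1/16$, and $m\le s/4$ if $C_2$ is large, since $M\le n$. Because $x^{-\alpha}(3+16\log^2x)$ is bounded on $[1,\infty)$, there is $c'_\alpha\in(0,1]$, depending only on $\alpha$, such that $q=c'_\alpha M^{-\alpha}$ satisfies $q(m+2)\le1/2$. In particular $q\le1/6$. With $c_0=1/480$, define $\vartheta,\beta>0$ by
\begin{align}
\vartheta^2=c_0LM^{1+\alpha}/n,\qquad (1-q)\tanh\beta=q\tanh\vartheta. \label{beta}
\end{align}
The two upper bounds on $M$ in (\ref{M}) give $\vartheta^2\le c_0$ and $s'q\vartheta^2\le c_0$. Since $x/2\le\tanh x\le x$ on $[0,1]$,
\begin{align}
q\vartheta/2\le\beta\le3q\vartheta\le\vartheta,\qquad
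s'\beta^2\le s'\beta\vartheta\le3c_0. \label{small}
\end{align}

\noindent{\em Step 2: a packing.}
Among the last $p-m$ coordinates, take $s'$ disjoint groups of size $J=\lfloor(p-m)/s'\rfloor$. Then $J\ge\max(3,2p/s)$, so that $L\le2\log J$. Consider the $J^{s'}$ vectors $\omega\in\{0,1\}^{p-m}$ with a single 1 in each group and zeros elsewhere. At most $2^{s'}J^{s'/4}$ of them differ from a given one in fewer than $s'/4$ groups. Greedy selection therefore gives $N$ vectors, at pairwise Hamming distance at least $s'/2$, with
\[
\log N\ge s'(\tfrac34\log J-\log2)\ge s'L/20.
\]
For large $C_2$, we have $N\ge16$.

\vspace{.05in}
\noindent{\em Step 3: the distributions.}
Fix $\omega$ in the packing, and let $v=(a,\ldots,a,\beta\omega)\in\mathbb R^p$, with $m$ entries equal to $a$. Then $\|v\|_2^2\le1/8$. Let $G$ be the product law on $\{-1,1\}^p$ with mass proportional to $\me^{-v^\T x}$, and let $G_0$ be the uniform law. For $t\ge0$, let $N_t$ be the product law under which the first $m$ coordinates equal $-1$ and the others have means $\omega_j\tanh t$. Put
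\[
Q=(1-q)G+qN_\vartheta,\qquad z=E_Q(\me^{v^\T X}),\qquad \bar\gamma=(-\log z,v).
\]
Here $z=(1-q)z_1+qz_2$, where, by (\ref{small}),
\[
z_1=\prod_j\frac1{\cosh v_j}\in[\me^{-1/16},1],\qquad
z_2=\frac1M\left\{\frac{\cosh(\vartheta+\beta)}{\cosh\vartheta}\right\}^{s'}
\le\frac{\me^{2s'\beta\vartheta}}{M}\le\frac{\me^{1/8}}{M}.
\]
Thus $z\in[1/2,2]$, and $z$ does not depend on $\omega$.

Define $P_\omega$ as follows. Let $P(T=1)=1/2$. Given $T=1$, let $X$ have the law
\begin{align}
\me^{\bar g}Q=(1-\delta)G_0+\delta N_{\vartheta+\beta},\qquad \delta=qz_2/z\le3q/M. \label{treated}
\end{align}
Given $T=0$, let the coordinates of $X$ be independent signs with the same means as under $Q$. The first $m$ means equal $-(1-q)\tanh a-q\in(-1,0)$, and the others vanish by (\ref{beta}). Hence the untreated law does not depend on $\omega$. Both conditional laws have full support, so $0<\pi^*<1$. For every function $\varphi$, we have $E\{W\varphi(X)\}=E_Q(\varphi)/2$. In particular, (\ref{target}) holds, and the target is supported on at most $1+m+s'\le s$ coordinates.

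\vspace{.05in}
\noindent{\em Step 4: membership in the class.}
By Hoeffding's lemma, $E_G(\me^{-\alpha v^\T X})\le\me^{3\|v\|_2^2/2}$ and $E_{N_\vartheta}(\me^{-\alpha v^\T X})\le M^\alpha\me^{s'\beta^2/2}$. Since $qM^\alpha\le1$,
\[
E(W^{1+\alpha})=\tfrac12z^\alpha E_Q(\me^{-\alpha v^\T X})\le3.
\]
Under a product law on $\{-1,1\}^p$ with mean vector $u$, the second moment of $h_b$ is $(b_0+b_{1:p}^\T u)^2+\sum_{j\ge1}b_j^2(1-u_j^2)$. Under $G$ we have $\|u\|_2^2\le1/8$, and under $N_\vartheta$ we have $\|u\|_2^2\le m+s'\vartheta^2$. It follows that
\[
\tfrac12\|b\|_2^2\le E_G(h_b^2)\le\tfrac{17}8\|b\|_2^2,\qquad
qE_{N_\vartheta}(h_b^2)\le q(2+m+s'\vartheta^2)\|b\|_2^2\le\|b\|_2^2.
\]
Therefore $\|b\|_2^2/5\le\|b\|_\Sigma^2\le2\|b\|_2^2$. By independence, $E_G(h_b^4)$ is at most an absolute multiple of $\|b\|_2^4$. The Paley--Zygmund inequality then bounds $G(h_b^2\ge\|b\|_2^2/4)$ from below by a positive absolute constant. This gives (\ref{class}) for all $K$ above an absolute constant $K_0\ge3$, and so $P_\omega\in\mathcal P_\alpha(s,K)$.

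\vspace{.05in}
\noindent{\em Step 5: testing.}
Let $P_0$ be obtained by replacing $N_{\vartheta+\beta}$ with $N_0$ in (\ref{treated}). It does not depend on $\omega$. A sign with mean $\tanh t$ has Kullback--Leibler divergence at most $t^2$ from a fair sign. By convexity of the divergence,
\[
n\,\mathrm{KL}(P_\omega,P_0)\le\frac n2\,\delta s'(\vartheta+\beta)^2
\le\frac{6ns'q\vartheta^2}{M}\le6c_0s'L\le\frac14\log N.
\]
Round each of the last $p-m$ coordinates of $\check\gamma/\beta$ to the nearer of 0 and 1, and select a closest vector of the packing in Hamming distance. By Lemma~\ref{lem-tools}(iv), for some $\omega$ this selection is wrong with probability at least $1/2$. In that event, at least $s'/4$ coordinates of $\check\gamma-\bar\gamma$ have absolute value at least $\beta/2$. Both losses in the proposition are then at least an absolute multiple of $s\beta^2$, and
\[
s\beta^2\ge\frac{sq^2\vartheta^2}{4}=\frac{c_0(c'_\alpha)^2}{4}\,\frac{sLM^{1-\alpha}}{n}
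=\frac{c_0(c'_\alpha)^2}{4}\,r_\alpha.
\]
This completes the proof. \hfill$\Box$

\subsection{Proof of Proposition~\ref{pro-barrier}}

Here the treated law is fixed, and the untreated law carries a mean shift too small to detect. Let $m$ be the largest even integer with $2m+1\le s$, and let
\[
J=\lfloor p/m\rfloor-1,\qquad B=\min\big\{m^2\log(J)/(8n),\ \sqrt m\big\}.
\]
For large $C_3$, we have $m\ge\max(26,s/3)$, $J\ge16$, $L\le2\log J$ and $B\ge1$.

\vspace{.05in}
\noindent{\em Step 1: the distributions.}
Let $P(T=1)=1/2$. Form blocks $j=0,\ldots,J$ of $m$ covariates each. Block $j$ equals $V_j+z_j(1,\ldots,1)^\T$, where $|z_j|\le1$ and $V_j$ is uniform on the sign vectors with sum zero. Any remaining covariates are fair signs. These signs and the $V_j$ are mutually independent, and independent of $(T,z)$. Thus $z_j$ is the average of block $j$, and all covariates are bounded by 2.

The vector $z$ is of one of two types. In type I, $z_0=\pm1/B$ and $z_1=\cdots=z_J=0$. In type II, $z_0=1$ and $z_1,\ldots,z_J$ are independent signs. Given $T=1$, type II has probability $1/m$, and all signs are fair. For $l\in\{1,\ldots,J\}$, put
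\[
\bar g=\log Z+B(z_0+z_l),\qquad
Z=\Big(1-\frac1m\Big)\cosh1+\frac{1+\me^{-2B}}{2m}\in[1,2].
\]
Then $\bar g\ge-1$ on both types. The coefficient vector has at most $2m+1$ nonzero entries, and the vectors for different $l$ are at $L_1$ distance $2B$.

Let $Q$ be the treated law multiplied by $\me^{-\bar g}$, which is a probability law by the choice of $Z$. Direct calculation gives $E_Q(z_j)=0$ for $j\ne0,l$, and
\[
u:=-E_Q(z_l)=\frac{1-\me^{-2B}}{2mZ}\in\Big(0,\frac1{2m}\Big],\qquad
w:=E_Q(Bz_0)\in[-\tanh1,\,0].
\]
Neither $u$ nor $w$ depends on $l$. Given $T=0$, let type II have probability $\eta=1/(10B)$. In type II, let $z_l$ have mean $-u/\eta$, with the other signs fair. In type I, let $Bz_0$ have mean $(w-1/10)/(1-\eta)$. Both means lie in $(-1,1)$, because $u/\eta\le5/\sqrt m<1$ and $\tanh1+1/10<9/10$.

Call the resulting distribution $P_l$. The untreated law has the same means as $Q$, so (\ref{target}) holds. It has the same support as the treated law, so $0<\pi^*<1$.

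\vspace{.05in}
\noindent{\em Step 2: eigenvalues.}
For a vector $b$, let $y_j$ be the sum of its entries in block $j$. The covariance matrix of $V_j$ is $m/(m-1)$ times the projection orthogonal to $(1,\ldots,1)^\T$. Hence
\[
2\|b\|_\Sigma^2=E_Q(h_b^2)\ge\Big(\|b_{1:p}\|_2^2-\frac1m\sum_jy_j^2\Big)
+E_Q\Big\{\Big(b_0+\sum_jy_jz_j\Big)^2\Big\},
\]
where the first bracket is nonnegative. Under $Q$, each of the two points of type I has mass at least $1/12$, and type II with $z_l=-1$ has mass at least $1/(4m)$. Since $B^2\le m$, the last expectation is at least
\[
\frac16\Big(b_0^2+\frac{y_0^2}m\Big)+\frac1{4m}\Big\{(b_0+y_0-y_l)^2+\sum_{j\ne0,l}y_j^2\Big\}.
\]
Using $y_l^2\le3\{(b_0+y_0-y_l)^2+b_0^2+y_0^2\}$, this is at least an absolute multiple of $b_0^2+m^{-1}\sum_jy_j^2$. Therefore $\Sigma\succeq cI$ for an absolute constant $c>0$.

\vspace{.05in}
\noindent{\em Step 3: testing.}
Let $P_0$ be the distribution in which all type II signs are fair among the untreated as well. A sign with mean $x$ has divergence at most $x^2$ from a fair sign, so
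\[
n\,\mathrm{KL}(P_l,P_0)\le\frac{nu^2}{2\eta}\le\frac{2nB}{m^2}\le\frac14\log J.
\]
Apply Lemma~\ref{lem-tools}(iv) to the rule selecting a target closest to $\check\gamma$ in $L_1$ norm. For some $l$, we obtain $\|\check\gamma-\bar\gamma\|_1\ge B$ with probability at least $1/2$. Finally, $B\ge\min(s^2L/n,\sqrt s)/144$. \hfill$\Box$

\subsection{Technical tools}

We use four standard results. Part (i) is from van der Vaart \& Wellner (1996, Lemma 2.3.7), part (ii) from Ledoux \& Talagrand (1991, Theorem 4.12), and part (iii) from Boucheron et al.~(2013, Theorem 6.10). Part (iv) is Fano's inequality (Tsybakov 2009, Section 2.7.1).

\begin{lem}\label{lem-tools}
Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent fair signs, independent of the independent and identically distributed observations $O_1,\ldots,O_n$.

(i) If $\sup_{\varphi\in\mathcal F}\mathrm{var}\{\varphi(O_1)\}\le nu^2/8$, then
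\[
P\Big\{\sup_{\varphi\in\mathcal F}|(\tilde E-E)\varphi|>u\Big\}
\le4P\Big\{\sup_{\varphi\in\mathcal F}\Big|\frac1n\sum_i\varepsilon_i\varphi(O_i)\Big|>\frac u4\Big\}.
\]

(ii) If $\mathcal A\subset\mathbb R^n$ is bounded and each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then
\[
E\sup_{t\in\mathcal A}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|
\le2E\sup_{t\in\mathcal A}\Big|\sum_i\varepsilon_it_i\Big|.
\]

(iii) If $Z$ is a convex function of $(\varepsilon_1,\ldots,\varepsilon_n)$ that is $v$-Lipschitz in the Euclidean norm, then $P(Z>EZ+u)\le\exp\{-u^2/(8v^2)\}$ for $u>0$.

(iv) Let $N\ge16$, and let $P_0,\ldots,P_N$ satisfy $n\,\mathrm{KL}(P_j,P_0)\le(\log N)/4$ for all $j$. Then every rule that selects an index in $\{1,\ldots,N\}$ from $n$ observations is wrong with probability at least $1/2$ under some $P_j$, $j\ge1$.
\end{lem}

\end{document}
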